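\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Private SCO for Heavy-Tailed Data via Plain Clipped SGD:\\ Private Convex Learners Cannot Overfit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in stochastic convex optimization, differential privacy alone turns small training error into small population error. For every $\epsilon$-private algorithm, the expected excess population risk is at most $e^\epsilon$ times the sum of its excess empirical risk and the sampling error of the gradient at one fixed point, the population minimizer. The factor $e^\epsilon$ is sharp, and the statement extends to approximate privacy and to high probability. We use this principle to analyze clipped SGD on heavy-tailed data, where optimal rates have relied on localization and sample splitting. A single multi-pass run, with either per-sample or averaged clipping, attains the minimax rate with high probability. The bound also improves on those of the localized methods. It needs only a $p$-th moment of the gradient noise at each fixed point, for any $p>1$, and no smoothness. Its non-private term is sub-Gaussian and involves only the gradient covariance at the minimizer. The same argument covers strongly convex risks without restarts.
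\end{abstract}

\section{Introduction}

Private models are usually trained by one short procedure: sample a batch, clip the gradients, add Gaussian noise, take a step, and repeat for many passes over the data \cite{abadi}. The basic setting for studying this procedure is differentially private stochastic convex optimization (DP-SCO). Given a dataset $S=\{\xi_i\}_{i=1}^n$ of independent draws from an unknown distribution $P$, one seeks a private point $x^{priv}$ that nearly solves
\begin{equation}\label{OP}
\min_{x\in\X} f(x),\qquad f(x)=\E_\xi[f(x,\xi)],\qquad \X\subseteq\mathbb{R}^d,
\end{equation}
where each $f(\cdot,\xi)$ is convex. The algorithm sees the empirical risk $\widehat f(x)=\frac1n\sum_i f(x,\xi_i)$ but is judged by the excess population risk $f(x^{priv})-f(x^*)$.

Passing from the first quantity to the second is a real difficulty, because even exact empirical minimizers of convex losses can overfit \cite{ssss,feldman}. Privacy limits the generalization gap to an additive $O(\epsilon)$ \cite{dfh,bns}, which is far above the target error. Optimal rates for Lipschitz losses were therefore obtained from the uniform stability of particular algorithms \cite{bftt,bfgt}, or by localization, which solves a sequence of subproblems on disjoint parts of the data \cite{fkt}. The general reduction from population to empirical risk in \cite{mn} also calls its solver repeatedly.

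For heavy-tailed data the gradients have to be clipped, and clipped steps lose the contraction property behind the stability arguments \cite{alt}. After the early results of \cite{wang,klz,lr}, Asi, Liu and Tian \cite{alt} reached the optimal privacy term $(\sqrt d/(n\epsilon))^{1-1/p}$ by population-level localization, sample splitting and aggregation. They assume a $p$-th moment bound on the Lipschitz constant $\sup_x\|\nabla f(x,\xi)\|$. Lowy \cite{lowy1,lowy2} builds on the same framework for pure and user-level privacy.

The guarantees for the simple procedures are weaker. Zhao et al.\ \cite{zhao} analyze simple clipping under a different moment condition and require $\epsilon\le1/\sqrt d$. Jin et al.\ \cite{jin} propose to clip only once per step, after averaging the batch. Assuming a smooth risk and bounded gradient variance at each point, they obtain the high-probability rate $d^{1/7}/(n\epsilon)^{2/7}$. This leaves the following question:
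\emph{is clipped SGD itself optimal for heavy-tailed data, and does a private convex learner ever need a separate device in order to generalize?}

We show that clipped SGD is optimal and that no such device is needed. Our results are as follows; see also Table~\ref{tab1}.

\begin{itemize}
\item We bound the excess population risk of \emph{every} private algorithm by its excess empirical risk (Theorem~\ref{transfer}). The algorithm is not modified, and the inequality refers to no norm or regularizer. The factor $e^\epsilon$ in it cannot be improved.

\item We show that a clipped gradient computed on reused data points toward the minimizer as well as the population gradient does, up to a constant factor and a small error (Theorem~\ref{oracle}). This holds along any private sequence of query points.

\item We deduce that one run of SGD, with per-sample clipping or with the averaged clipping of \cite{jin}, attains the minimax rate with high probability (Theorem~\ref{convex}). Compared with \cite{alt}, the moment condition is pointwise, infinite variance is allowed, and the sampling term depends only on the gradient covariance $\Sigma_*$ at $x^*$.

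\item For strongly convex risks we obtain the squared rate without restarts (Theorem~\ref{strong}). Under the assumptions of \cite{jin}, our results raise the convex exponent from $2/7$ to $1/2$, extend it to all H\"older classes, and remove the condition number from the leading strongly convex term (Corollary~\ref{holder}).
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Excess population risk on a domain of unit diameter. Here $G_p^p=\E\sup_x\|\nabla f(x,\xi)\|^p$, $\sigma^p=\sup_x\E\|\nabla f(x,\xi)-\nabla f(x)\|^p$, and $\ell\asymp\log(1/\beta)$ for failure probability $\beta$. Logarithmic factors from the privacy calibration are omitted. The last row takes $\|\nabla f\|\le\sigma$ and $\delta\lesssim\beta/n^2$; its first term is absent for $p\le2$.}\label{tab1}
\medskip
\begin{tabular}{llll}
\toprule
Reference & Assumption & Algorithm & Risk bound\\
\midrule
\cite{jin} & $\sigma$, $p=2$, smooth $f$ & averaged clipping & $\tilde O\big(d^{1/7}/(n\epsilon)^{2/7}\big)$\\[4pt]
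\cite{lr} & $G_p$ & localization & $\tilde O\big(\frac{G_2}{\sqrt n}+G_p\big(\frac{\sqrt d}{n\epsilon}\big)^{1-2/p}\big)$\\[4pt]
\cite{alt} & $G_p$, $p\ge2$ & localization, aggregation & $G_2\sqrt{\frac{\ell}{n}}+G_p\big(\frac{\ell\sqrt d}{n\epsilon}\big)^{1-1/p}$\\[4pt]
Theorem~\ref{convex} & $\sigma$, $p>1$ & one run of clipped SGD & $\sqrt{\frac{\tr\Sigma_*+\ell\|\Sigma_*\|}{n}}+\sigma\big(\frac{\sqrt{d+\ell}}{n\epsilon}\big)^{1-1/p}$\\
\bottomrule
\end{tabular}
\end{table}

The main idea is to split each loss into its tangent plane at $x^*$ and a remainder. The tangent planes generalize because only one mean vector has to be estimated. The remainders are nonnegative, and privacy compares the means of nonnegative functions \emph{multiplicatively}. The same splitting was used by Carmon, Livni and Yehudayoff \cite{cly}, together with a covering argument, to show that $\tilde O(d/\alpha+1/\alpha^2)$ samples give every empirical minimizer excess risk $\alpha$. Privacy takes the place of the covering and removes its cost $d/\alpha$. The multiplicative comparison comes from adaptive data analysis \cite{dfh,fs}, and our proof of it follows the posterior viewpoint of \cite{jung}. Privacy of the iterates was used to control the empirical clipping bias in \cite{lowy2}.

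\section{Preliminaries}

\subsection{Settings}

Norms are Euclidean for vectors and spectral for matrices, and $a_+=\max\{a,0\}$. All functions are jointly measurable and the losses are integrable. For a function $h$ of $\xi$ we write $Ph=\int h\,dP$ and $P_nh=\frac1n\sum_ih(\xi_i)$. If $h$ is random, it is held fixed in these averages. The symbol $C_p$ denotes a constant that depends only on $p$.

\begin{assumption}\label{A1}
The set $\X$ is closed and convex. There is a point $x^*\in\X$ such that the following hold.
\begin{enumerate}
\item Each $f(\cdot,\xi)$ is convex on $\X$, and $g(x,\xi)$ is a subgradient at $x$. We put $\bar g(x)=\E_\xi\, g(x,\xi)$.
\item There are subgradients $g_*(\xi)$ of $f(\cdot,\xi)$ at $x^*$ whose mean $\bar g_*$ satisfies $\ip{\bar g_*}{x-x^*}\ge0$ for all $x\in\X$.
\end{enumerate}
\end{assumption}

The second item is the optimality condition for \eqref{OP}. For differentiable losses, $g=\nabla f$ and $g_*=\nabla f(x^*,\cdot)$.

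\begin{assumption}\label{A2}
The diameter of $\X$ is at most $R$. For some $p>1$, $\sigma>0$ and every $x\in\X$,
\[
\|\bar g(x)\|\le G,\qquad \E_\xi\|g(x,\xi)-\bar g(x)\|^p\le\sigma^p .
\]
The same two bounds hold for $g_*$ and $\bar g_*$.
\end{assumption}

This can be much weaker than a moment bound on Lipschitz constants. For $f(x,\xi)=\frac12\ip{\xi}{x}^2$ on the unit ball with standard Gaussian $\xi$, we have $\sigma\asymp\sqrt d$ but $G_p\asymp d$.

When $p\ge2$, let $\Sigma_*$ be the covariance of $g_*(\xi)$. For a confidence parameter $\ell\ge1$ define
\[
s_*=\sqrt{\frac{\tr\Sigma_*}{n}}+\sqrt{\frac{\ell\,\|\Sigma_*\|}{n}}\quad\text{if }p>2,\qquad s_*=0\quad\text{if }p\le2 .
\]

\subsection*{Gradient clipping}

Let $\clip_\lambda(v)=v\min\{1,\lambda/\|v\|\}$. A batch consists of $b$ disjoint groups $I_1,\dots,I_b$ of $m$ indices each, and its clipped gradient is
\begin{equation}\label{clip}
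\widehat g(x)=\frac1b\sum_{j=1}^b\clip_\lambda\Big(\frac1m\sum_{i\in I_j}g(x,\xi_i)\Big).
\end{equation}
The case $m=1$ is the per-sample clipping of DP-SGD \cite{abadi}, and the case $b=1$ is the averaged clipping of \cite{jin}. Let $\phi(x)$ be the expectation of $\widehat g(x)$ over a uniformly random batch, with $S$ fixed. Both the bias and the privacy noise will be governed by the product
\[
\tau=m\lambda .
\]

\subsection{Differential privacy}

\begin{definition}[\cite{dmns}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one record.
\end{definition}

We use one standard consequence. Let $Y=\mathcal A(S)$ with $S\sim P^n$, let $\xi'\sim P$ be independent, and write $\xi_{<i}=(\xi_1,\dots,\xi_{i-1})$. For every $\psi$ with values in $[0,1]$,
\begin{equation}\label{swap}
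\E\psi(Y,\xi_{<i},\xi')\le e^\epsilon\,\E\psi(Y,\xi_{<i},\xi_i)+\delta,
\end{equation}
and the same holds with $\xi'$ and $\xi_i$ interchanged. To see this, let $Y'$ be the output when $\xi_i$ is replaced by $\xi'$. Given $(S,\xi')$, privacy compares $\psi(Y,\xi_{<i},\xi')$ with $\psi(Y',\xi_{<i},\xi')$ in both directions. The triple $(Y',\xi_{<i},\xi')$ has the same law as $(Y,\xi_{<i},\xi_i)$.

\section{A gradient oracle on reused data}

We first show that private algorithms do not overfit convex losses. We then bound the effect of clipping on a fixed dataset, and combine the two facts.

\subsection{From the sample to the population}

Fix deterministic weights $w_1,\dots,w_N\ge0$ with sum one, and put $\|a\|_w=(\sum_tw_ta_t^2)^{1/2}$.

\begin{lemma}\label{mult}
Let $\ell\ge1$, and let $Y$ be the output of a $(1,e^{-\ell}/n^2)$-DP algorithm on $S\sim P^n$. Let $h_1,\dots,h_N$ be functions of $\xi$ with values in $[0,1]$ that are determined by $Y$. With probability at least $1-4e^{-\ell}$,
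\[
\|(Ph_t-6P_nh_t)_+\|_w\le\frac{21\ell}{n}
\qquad\text{and}\qquad
\|(P_nh_t-6Ph_t)_+\|_w\le\frac{21\ell}{n}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and let $c_i=\E[h_t(\xi_i)\mid Y,\xi_{<i}]$. Apply \eqref{swap} to $h_t$ times the indicator of $\{Ph_t>e\,c_i\}$, an event determined by $(Y,\xi_{<i})$. This gives $\E(Ph_t-e\,c_i)_+\le e^{-\ell}/n^2$. The reverse inequality gives the same bound for $\E(c_i-e\,Ph_t)_+$. So the variables
\[
\alpha_t=\frac1n\sum_i(Ph_t-e\,c_i)_+,\qquad \alpha'_t=\frac1n\sum_i(c_i-e\,Ph_t)_+
\]
lie in $[0,1]$ and have second moments at most $e^{-\ell}/n^2$. By Markov's inequality, each of $\|\alpha\|_w$ and $\|\alpha'\|_w$ exceeds $1/n$ with probability at most $e^{-\ell}$.

Next put $Z_t=\sum_i(c_i/2-h_t(\xi_i))$ and $Z'_t=\sum_i(h_t(\xi_i)-2c_i)$. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Conditioning on $Y$ and revealing the records in order therefore gives $\E e^{Z_t}\le1$ and $\E e^{Z'_t}\le1$. Hence $\Pr[Z_t>y]\le e^{-y}$ and $\E(Z_t)_+^{2\ell}\le(2\ell)^{2\ell}$. By Jensen's inequality, $\E\|Z_+\|_w^{2\ell}\le(2\ell)^{2\ell}$, so $\|Z_+\|_w$ exceeds $2\sqrt e\,\ell$ with probability at most $e^{-\ell}$. The same holds for $Z'$.

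Finally, the definitions give
\[
Ph_t\le2e\,P_nh_t+\frac{2eZ_t}{n}+\alpha_t,\qquad
P_nh_t\le2e\,Ph_t+\frac{Z'_t}{n}+2\alpha'_t .
\]
The claim follows because $2e<6$ and $12\sqrt e+1<21$.
\end{proof}

The nonnegative function supplied by convexity is the remainder
\[
D(x,\xi)=f(x,\xi)-f(x^*,\xi)-\ip{g_*(\xi)}{x-x^*}\ \ge\ 0 .
\]
For $K>0$, let $T(K)=\sup_{x\in\X}\E_\xi(D(x,\xi)-K)_+$.

\begin{theorem}[Private learners do not overfit]\label{transfer}
Let Assumption~\ref{A1} hold, let $x^{priv}\in\X$ be the output of any $(\epsilon,\delta)$-DP algorithm, and put
\[
\mathcal E=\widehat f(x^{priv})-\widehat f(x^*)+\ip{\bar g_*-P_ng_*}{x^{priv}-x^*}.
\]
\begin{enumerate}
\item[(a)] For every $K>0$,
\[
\E[f(x^{priv})-f(x^*)]\le e^\epsilon\,\E\,\mathcal E+\delta K+T(K).
\]
If $\delta=0$, the last two terms can be omitted.
\item[(b)] If $\epsilon\le1$, $\ell\ge1$ and $\delta\le e^{-\ell}/n^2$, then for every $K>0$, with probability at least $1-4e^{-\ell}$,
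\[
f(x^{priv})-f(x^*)\le6\,\mathcal E+\frac{21K\ell}{n}+T(K).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $D=D(x^{priv},\cdot)$ and $a=\ip{\bar g_*}{x^{priv}-x^*}\ge0$. Then
\[
f(x^{priv})-f(x^*)=PD+a,\qquad \mathcal E=P_nD+a .
\]
The function $h=\min\{D/K,1\}$ has values in $[0,1]$ and is determined by $x^{priv}$. It satisfies $PD\le K\,Ph+T(K)$ and $K\,P_nh\le P_nD$. Averaging \eqref{swap} over $i$ gives $\E Ph\le e^\epsilon\E P_nh+\delta$, which proves (a) since $a\le e^\epsilon a$. When $\delta=0$, let $K\to\infty$ in $\E P\min\{D,K\}\le e^\epsilon\E P_nD$. Part (b) follows in the same way from Lemma~\ref{mult} with $N=1$.
\end{proof}

Suppose that Assumption~\ref{A2} also holds, with $p\ge2$ and $\delta>0$. We have $D(x,\xi)\le R\|g(x,\xi)-g_*(\xi)\|$, so the choice $K=2R(G+\sigma\delta^{-1/p})$ gives $T(K)\le2R\sigma\delta^{1-1/p}$. Every $(\epsilon,\delta)$-DP algorithm therefore satisfies
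\begin{equation}\label{erm}
\E[f(x^{priv})-f(x^*)]\le e^\epsilon\Big(\E\big[\widehat f(x^{priv})-\min_\X\widehat f\,\big]+R\sqrt{\tr\Sigma_*/n}\Big)+2RG\delta+4R\sigma\delta^{1-1/p}.
\end{equation}
In particular, for $\epsilon\le1$ and polynomially small $\delta$, every private algorithm with optimal empirical risk for Lipschitz losses, such as that of \cite{bst}, already has optimal population risk.

\begin{remark}[Sharpness]\label{sharp}
Let $P$ be uniform on $[U]=\{1,\dots,U\}$, and let $\X$ be the unit ball with one coordinate $x_A$ for each $A\subseteq[U]$. Take $f(x,j)=\max_{A\ni j}(x_A)_+$, so that $x^*=0$ and $g_*=0$. Fix $0<\pi<1-e^{-\epsilon}$ and put $\pi'=\pi e^{-\epsilon}/(1-\pi)<\pi$. Place each $j$ in a set $A$ independently, with probability $\pi'$ if $j$ occurs in $S$ and $\pi$ otherwise, and output the basis vector indexed by $A$. Replacing a record changes the probability of an output by a factor of at most $\pi/(\pi'(1-\pi))=e^\epsilon$. Here $\E\mathcal E=\pi'$ and $\E f(x^{priv})\ge\pi(1-n/U)$. Letting $U\to\infty$ and $\pi\to0$ shows that $e^\epsilon$ in (a) cannot be reduced.

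The same example shows that convexity of $f$ alone is not enough. For large $U$, the ratio $c=\pi'/\E f(x^{priv})$ is less than one. The Lipschitz losses $f(x,j)-cf(x)$ have the convex risk $(1-c)f$. With these losses the output has the same expected training loss as $x^*$, yet its expected excess risk is at least $\pi(1-n/U)-\pi'$, a positive constant.
\end{remark}

\subsection{Bias of clipping}

The next lemma bounds the effect of clipping a group average by averages over single records, to which Lemma~\ref{mult} applies.

\begin{lemma}\label{bias}
Let $W_1,\dots,W_n\ge0$ have mean $\overline W$, let $A>0$, and let $I$ be a uniformly random set of $m$ indices. Then
\[
\frac1m\,\E\Big(\sum_{i\in I}W_i-A\Big)_+\le\frac2n\sum_{i=1}^nW_i\,e^{-A/(4W_i)}+2\Big(\overline W-\frac{A}{16m}\Big)_+ ,
\]
where terms with $W_i=0$ are zero.
\end{lemma}

\begin{proof}
The left side is at most $\overline W$, which settles the case $m\overline W>A/8$. Assume $m\overline W\le A/8$. The expectation of a continuous convex function of the sum can only increase if we sample with replacement \cite[Theorem 4]{hoeffding}. So let $V_1,\dots,V_m$ be independent uniform draws from the list. We have
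\[
\Big(\sum_jV_j-A\Big)_+\le\sum_jV_j\,\one\Big\{\sum_iV_i\one\{V_i\le V_j\}>A\Big\}.
\]
Indeed, the terms whose outer indicator is zero sum to at most $A$, as one sees by considering the largest of them.

Condition on $V_j=v$. If $0<v\le A/2$, the outer indicator requires $\sum_{i\ne j}V_i\one\{V_i\le v\}>A/2$. Since $\E\exp(V_i\one\{V_i\le v\}/v)\le\exp(2\overline W/v)$, this has probability at most
\[
\exp\big((2m\overline W-A/2)/v\big)\le e^{-A/(4v)}.
\]
If $v>A/2$, then $2e^{-A/(4v)}>1$. In both cases the conditional probability is at most $2e^{-A/(4v)}$, and taking expectations finishes the proof.
\end{proof}

\subsection{Private gradient estimator}

We do not try to show that $\phi(x)$ is close to $\bar g(x)$ at an adaptively chosen point. A one-sided comparison in the direction of $x^*$ is enough for optimization.

\begin{theorem}\label{oracle}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\lambda\ge2G+192\sigma$ and $\ell\ge1$. Suppose that $x^1,\dots,x^N\in\X$ are jointly the output of a $(1,e^{-\ell}/n^2)$-DP algorithm. With probability at least $1-13e^{-\ell}$ there are $\omega_1,\dots,\omega_N\ge0$ such that, for every $t$,
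\begin{equation}\label{master}
\ip{\bar g(x^t)}{x^t-x^*}\le6\ip{\phi(x^t)}{x^t-x^*}+\omega_t\|x^t-x^*\|,
\end{equation}
and
\[
\|\omega\|_w\le C_p\Big(s_*+\frac{\sigma^p}{\tau^{p-1}}+\frac{\tau\ell}{n}\Big).
\]
\end{theorem}

\begin{proof}
The role of $D$ is played by $\ip{g(x,\xi)-g_*(\xi)}{x-x^*}\ge0$. The details are in Appendix~\ref{pf-oracle}.
\end{proof}

The error does not grow with $N$, so the number of passes over the data is unrestricted. The rule that produces the points $x^t$ is also arbitrary.

\section{Convergence of clipped SGD for DP-SCO}

Algorithm~\ref{alg} is noisy projected SGD with the estimator \eqref{clip}. With $m=1$ it is DP-SGD, and with $b=1$ it is the algorithm of \cite{jin}. We use batches of fixed size, whereas \cite{abadi,jin} include each record independently.

\begin{algorithm}[h]
\caption{Clipped private SGD}\label{alg}
\textbf{Input}: data $S$, start $x^1\in\X$, iterations $N$, batch shape $(b,m)$ with $bm<n$, clipping level $\lambda$, noise level $\widehat\sigma$, stepsizes $\gamma_t$, weights $w_t$.
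\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $N$}
\STATE Draw a uniformly random sequence of $bm$ distinct indices and cut it into $b$ groups.
\STATE $\widetilde g^t=\widehat g(x^t)+z^t$, with $\widehat g$ from \eqref{clip} and $z^t\sim\mathcal N(0,\widehat\sigma^2I_d)$.
\STATE $x^{t+1}=\operatorname{Proj}_\X(x^t-\gamma_t\widetilde g^t)$.
\ENDFOR
\STATE \textbf{return} $\bar x^N=\sum_{t=1}^Nw_tx^t$.
\end{algorithmic}
\end{algorithm}

Given $0<\epsilon\le1$ and $\delta,\beta\in(0,1)$, put
\begin{equation}\label{par}
\ell=\ln\frac{15}{\beta},\qquad \delta_0=\min\Big\{\delta,\frac{e^{-\ell}}{n^2}\Big\},\qquad \Lambda=\ln\frac3{\delta_0},\qquad \rho=\frac{\sqrt{(d+\ell)\Lambda}}{n\epsilon}.
\end{equation}

\begin{theorem}[Privacy guarantee]\label{privacy}
If $N\ge\Lambda n^2/(bm)^2$ and $\widehat\sigma=24\tau\sqrt{N\Lambda}/(n\epsilon)$, then the whole sequence of iterates of Algorithm~\ref{alg} is $(\epsilon,\delta_0)$-DP, for arbitrary losses.
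\end{theorem}

\begin{proof}
This is the moments accountant of \cite{abadi}, which we spell out for our sampling scheme. Fix two datasets that differ in record $i$. Consider a reference run that draws its indices from the other $n-1$ records. Its law is the same for both datasets. A true batch is obtained from a reference batch by overwriting a uniformly random position with $i$, with probability $q=bm/n$. This changes one group.

Given the past, the laws of $\widetilde g^t$ in the true and reference runs are thus mixtures, with the same weights, of
\[
(1-q)\mathcal N(v,\widehat\sigma^2I)+q\,\mathcal N(v',\widehat\sigma^2I)\qquad\text{and}\qquad\mathcal N(v,\widehat\sigma^2I),
\]
where
\[
\theta:=\frac{\|v-v'\|}{\widehat\sigma}\le\frac{2\lambda}{b\widehat\sigma}=\frac{\epsilon}{12q\sqrt{N\Lambda}}\le\frac{\epsilon}{12\Lambda}.
\]
Let $Q$ be the likelihood ratio of the two Gaussians. Under $\mathcal N(v,\widehat\sigma^2I)$ we have $\E Q^y=\chi(y):=e^{y(y-1)\theta^2/2}$. Put $a=4\Lambda/\epsilon$. For $|y-\frac12|\le a+3$ we have $|y-\frac12|\theta\le1$, and hence $\chi''(y)\le2\sqrt e\,\theta^2\le4\theta^2$. Note that $\E(Q-1)^2Q^y$ is a second difference of $\chi$. For $r\in\{a+1,-a\}$, Taylor's theorem then gives
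\[
\E(1+q(Q-1))^r\le1+\frac{r(r-1)}2q^2\,\E\big[(Q-1)^2(1+Q^{r-2})\big]\le1+8a^2q^2\theta^2\le e^{\Lambda/N}.
\]
The map $(u,u')\mapsto u^r(u')^{1-r}$ is jointly convex, so this bound passes to the mixtures, and it multiplies over the $N$ steps. In either direction, the log-likelihood ratio of the true and reference runs therefore exceeds $\epsilon/2$ with probability at most $e^{\Lambda-a\epsilon/2}=\delta_0/3$. Comparing the two datasets through the reference run gives parameters $\epsilon$ and $(1+e^{1/2})\delta_0/3\le\delta_0$.
\end{proof}

From now on we assume $\rho\le1$, take $\widehat\sigma$ as in Theorem~\ref{privacy}, and choose any parameters with
\begin{equation}\label{tune}
\lambda\ge\lambda_0,\qquad \tau_0\le m\lambda\le2\tau_0,\qquad N\ge\max\Big\{\frac{\Lambda n^2}{(bm)^2},\frac{\ell}{(m\rho)^2}\Big\},
\end{equation}
where $\lambda_0=2G+192\sigma$ and $\tau_0=\max\{\lambda_0,\sigma\rho^{-1/p}\}$. For DP-SGD one can take $m=1$ and $\lambda=\tau_0$. For averaged clipping one can take $b=1$, $\lambda=\lambda_0$ and $m=\lceil\tau_0/\lambda_0\rceil$. We also write
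\[
\Gamma^2=\lambda^2\ell+\widehat\sigma^2(d+\ell),\qquad
\mathrm{err}=s_*+\sigma\rho^{1-1/p}+G\rho .
\]

\subsection{Convex case}

\begin{theorem}\label{convex}
Under Assumptions~\ref{A1} and~\ref{A2}, run Algorithm~\ref{alg} with parameters \eqref{tune}, stepsize $\gamma_t=R/(\Gamma\sqrt N)$ and weights $w_t=1/N$. The algorithm is $(\epsilon,\delta)$-DP, and with probability at least $1-\beta$,
\[
f(\bar x^N)-f(x^*)\le C_pR\left[s_*+\sigma\Big(\frac{\sqrt{(d+\ell)\Lambda}}{n\epsilon}\Big)^{1-1/p}+G\,\frac{\sqrt{(d+\ell)\Lambda}}{n\epsilon}\right].
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{pf-convex}.
\end{proof}

\begin{remark}[Optimality]
Let $p\ge2$ and $G_p\le1$. Then Assumption~\ref{A2} holds with $G=1$ and $\sigma=2$, and $\tr\Sigma_*\le1$. For constant $\beta$, Theorem~\ref{convex} gives
\[
O\Big(R\big[n^{-1/2}+(\sqrt{d\Lambda}/(n\epsilon))^{1-1/p}\big]\Big).
\]
Up to logarithmic factors this matches the lower bounds for that smaller class, proved in \cite{lr} for concentrated privacy and in \cite{lowy2} for approximate privacy with small $\delta$. Replacing the uniform moment condition by the pointwise one therefore does not change the minimax rate.
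\end{remark}

\begin{remark}[Beyond the worst case]
If $g_*$ is constant, for instance if $x^*$ is an unconstrained minimizer of every loss, then $s_*=0$ and the $n^{-1/2}$ term disappears. This needs neither smoothness nor a change of tuning, since \eqref{tune} does not involve $\Sigma_*$.
\end{remark}

\subsection{Strongly convex case}

We require curvature only of the population risk, and only in the form
\begin{equation}\label{growth}
f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2\qquad\text{for all }x\in\X .
\end{equation}

\begin{theorem}\label{strong}
Under Assumptions~\ref{A1} and~\ref{A2} and condition \eqref{growth}, run Algorithm~\ref{alg} with parameters \eqref{tune}, stepsizes $\gamma_t=96/(\mu(t+1))$ and weights $w_t=2t/(N(N+1))$. The algorithm is $(\epsilon,\delta)$-DP, and with probability at least $1-\beta$,
\[
f(\bar x^N)-f(x^*)+\mu\|x^{N+1}-x^*\|^2\le\frac{C_p}{\mu}\,\mathrm{err}^2 .
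\]
\end{theorem}

\begin{proof}
See Appendix~\ref{pf-strong}.
\end{proof}

\subsection{Unconstrained smooth and non-smooth cases}

We now specialize to the unconstrained problems of \cite{jin}. As there, a bound on the initial distance is known. We use it to define a ball on which to project.

\begin{corollary}\label{holder}
Let the losses be convex and differentiable on $\mathbb{R}^d$, with $\nabla f(x^*)=0$ and $\|x^1-x^*\|\le R/2$. Let $\X$ be the ball of radius $R/2$ around $x^1$. Suppose that on $\X$ the gradient variance is at most $\sigma^2$ and $\|\nabla f(x)-\nabla f(y)\|\le M_\nu\|x-y\|^\nu$ for some $\nu\in[0,1]$. With the tuning of Theorem~\ref{convex}, with probability at least $1-\beta$,
\[
f(\bar x^N)-f(x^*)=\tilde O\Big(\frac{\sigma R\,d^{1/4}}{\sqrt{n\epsilon}}+\frac{M_\nu R^{1+\nu}\sqrt d}{n\epsilon}\Big).
\]
If $f$ is $\mu$-strongly convex, the tuning of Theorem~\ref{strong} gives
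\[
f(\bar x^N)-f(x^*)=\tilde O\Big(\frac{\sigma^2\sqrt d}{\mu n\epsilon}+\frac{M_\nu^2R^{2\nu}d}{\mu n^2\epsilon^2}\Big).
\]
Here $\tilde O$ hides only powers of $\ell$ and $\Lambda$.
\end{corollary}

\begin{proof}
Assumptions~\ref{A1} and~\ref{A2} hold with $p=2$ and $G=M_\nu R^\nu$.
\end{proof}

For comparison, with $L$-smooth $f$ the bounds of \cite{jin} are $\tilde O(d^{1/7}/(n\epsilon)^{2/7})$ and $\tilde O(L^2\sqrt d/(\mu^3n\epsilon))$. In Corollary~\ref{holder}, smoothness affects only the lower-order terms.

\section{Conclusions}

For convex losses and $\epsilon=O(1)$, every private empirical risk minimizer is also a population risk minimizer, up to a constant factor and the cost of estimating one mean vector. As a result, clipped SGD is statistically optimal for heavy-tailed data without localization, and clipping once per batch is as accurate as clipping every sample.

Our results concern accuracy and do not improve running time. The smallest $N$ allowed by \eqref{tune}, with $b=1$, uses $\tilde O(n^2/m)$ gradient evaluations, more than the tuning in \cite{jin}. The parameters $p$, $\sigma$, $G$ and $R$ or $\mu$ must be known, the constants are not optimized, and we report no experiments. By Remark~\ref{sharp}, extensions to large $\epsilon$ or to non-convex individual losses must use more about the algorithm than its privacy.

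\appendix
\section{Deferred proofs}

Throughout, $y_t=x^t-x^*$ and $r_t=\|y_t\|$.

\subsection{Proof of Theorem~\ref{oracle}}\label{pf-oracle}

Put $\kappa=\sigma^p/\tau^{p-1}$ and note that $2G\le\lambda\le\tau$. Define the following functions of $\xi$:
\[
u_t=g(x^t,\cdot)-\bar g(x^t),\qquad u_*=g_*-\bar g_*,\qquad \tilde u_t=\clip_\tau(u_t),\qquad \tilde u_*=\clip_\tau(u_*),
\]
\[
\Psi_t=\ip{g(x^t,\cdot)-g_*}{y_t},\qquad W_t=\|\tilde u_t\|,\qquad V_t=\frac{\|\tilde u_t\|^p+\|\tilde u_*\|^p}{\tau^{p-1}} .
\]
Adding the subgradient inequalities at $x^t$ and $x^*$ shows that $\Psi_t\ge0$. Let
\[
E_t=\{\xi:\|u_t\|\le\tau,\ \|u_*\|\le\tau\},\qquad H_t=\Psi_t\one_{E_t}/r_t,
\]
with $H_t=0$ if $r_t=0$. The functions $H_t$, $V_t$ and $W_t$ are determined by $x^t$ and have values in $[0,3\tau]$. Moreover $PV_t\le2\kappa$ and $PW_t\le\sigma$.

Apply Lemma~\ref{mult} to each of the three families, divided by $3\tau$, and use $6\sigma\le\lambda/32$. With probability at least $1-12e^{-\ell}$ there are $\zeta_t\ge0$ with $\|\zeta\|_w\le189\tau\ell/n$ such that, for every $t$,
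\begin{equation}\label{three}
PH_t\le6P_nH_t+\zeta_t,\qquad P_nV_t\le12\kappa+\zeta_t,\qquad P_nW_t\le\frac{\lambda}{32}+\zeta_t .
\end{equation}

\emph{Step 1: the population side.}
Outside $E_t$, the larger of $\|u_t\|$ and $\|u_*\|$ exceeds $\tau\ge2G$. There,
\[
\Psi_t\le r_t(2G+\|u_t\|+\|u_*\|)\le3r_t\,\frac{\|u_t\|^p+\|u_*\|^p}{\tau^{p-1}} .
\]
Integrating over $P$ gives
\begin{equation}\label{step1}
\ip{\bar g(x^t)-\bar g_*}{y_t}=P\Psi_t\le r_t(PH_t+6\kappa).
\end{equation}

\emph{Step 2: the sample side.}
Let $\tilde\Psi_t=\ip{\bar g(x^t)+\tilde u_t-\bar g_*-\tilde u_*}{y_t}$. On $E_t$ this equals $r_tH_t$. Outside $E_t$ we have $H_t=0$, $\tilde\Psi_t\ge-3\tau r_t$ and $V_t\ge\tau$. Hence $r_tH_t\le\tilde\Psi_t+3r_tV_t$ everywhere, and
\begin{equation}\label{step2}
r_tP_nH_t\le\ip{\bar g(x^t)+P_n\tilde u_t}{y_t}-\ip{\bar g_*}{y_t}+r_t\big(\|P_n\tilde u_*\|+3P_nV_t\big).
\end{equation}

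\emph{Step 3: the clipped estimator.}
For a group $I$ of $m$ indices, put
\[
a_I=\bar g(x^t)+\frac1m\sum_{i\in I}u_t(\xi_i),\quad
\tilde a_I=\bar g(x^t)+\frac1m\sum_{i\in I}\tilde u_t(\xi_i),\quad
\theta_I=\Big(\frac1m\sum_{i\in I}W_t(\xi_i)-\frac\lambda2\Big)_+ .
\]
Since $G\le\lambda/2$, we have $\|\clip_\lambda(\tilde a_I)-\tilde a_I\|=(\|\tilde a_I\|-\lambda)_+\le\theta_I$. If $a_I\ne\tilde a_I$, then $W_t(\xi_i)=\tau=m\lambda$ for some $i\in I$. In that case $\theta_I\ge\lambda/2$, so $\|\clip_\lambda(a_I)-\clip_\lambda(\tilde a_I)\|\le2\lambda\le4\theta_I$. In all cases $\|\clip_\lambda(a_I)-\tilde a_I\|\le5\theta_I$.

Average over $I$ and apply Lemma~\ref{bias} with $A=\tau/2$. Since $We^{-\tau/(8W)}\le C_pW^p/\tau^{p-1}$ for all $W>0$, we obtain
\begin{equation}\label{step3}
\|\phi(x^t)-\bar g(x^t)-P_n\tilde u_t\|\le C_pP_nV_t+10\Big(P_nW_t-\frac\lambda{32}\Big)_+ .
\end{equation}
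Combining \eqref{three}--\eqref{step3} gives
\[
\ip{\bar g(x^t)}{y_t}\le6\ip{\phi(x^t)}{y_t}-5\ip{\bar g_*}{y_t}+C_p\,r_t\big(\|P_n\tilde u_*\|+\kappa+\zeta_t\big).
\]
Since $\ip{\bar g_*}{y_t}\ge0$, this proves \eqref{master} with $\omega_t=C_p(\|P_n\tilde u_*\|+\kappa+\zeta_t)$.

\emph{Step 4: the mean at $x^*$.}
The function $\tilde u_*$ does not depend on the data, and $\|P\tilde u_*\|\le\kappa$ because $Pu_*=0$. We use Bousquet's inequality \cite{bousquet}: if $Z=\sup_h\sum_ih(\xi_i)$ over a countable class of centered functions with $|h|\le B$ and variance at most $v$, then
\[
Z\le\E Z+\sqrt{2\ell(nv+2B\,\E Z)}+B\ell/3
\]
with probability at least $1-e^{-\ell}$. Apply it with $B=2\tau$ to $\ip{a}{\tilde u_*-P\tilde u_*}$ for a countable dense set of unit vectors $a$. With that probability,
\[
\|P_n\tilde u_*\|\le\kappa+2\sqrt{\frac{P\|\tilde u_*\|^2}{n}}+\sqrt{\frac{2\ell\sup_{\|a\|=1}P\ip{a}{\tilde u_*}^2}{n}}+\frac{3\tau\ell}{n}.
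\]
If $p>2$, the two middle terms sum to at most $2s_*$, because clipping multiplies $u_*$ by a scalar in $[0,1]$. If $p\le2$, both second moments are at most $\sigma^p\tau^{2-p}=\kappa\tau$, and $\sqrt{\kappa\tau\ell/n}\le\kappa+\tau\ell/n$. This gives the bound on $\|\omega\|_w$. \qed

\subsection{Proof of Theorem~\ref{convex}}\label{pf-convex}

We begin with facts that hold for any stepsizes and weights. By Theorem~\ref{privacy} the iterates are $(\epsilon,\delta_0)$-DP, so Theorem~\ref{oracle} applies. From \eqref{par} and \eqref{tune},
\[
\frac\ell n\le\rho\le1,\qquad \frac{\sigma^p}{\tau^{p-1}}\le\sigma\rho^{1-1/p},\qquad \tau\rho\le2\sigma\rho^{1-1/p}+2\lambda_0\rho .
\]
Also $\lambda^2\ell\le N\tau^2\rho^2$ and $\widehat\sigma^2(d+\ell)=576N\tau^2\rho^2$. Hence, on the event of Theorem~\ref{oracle},
\begin{equation}\label{sizes}
\|\omega\|_w\le C_p\,\mathrm{err},\qquad \Gamma/\sqrt N\le25\tau\rho\le C_p\,\mathrm{err}.
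\end{equation}

A chi-squared variable $X$ with $Nd$ degrees of freedom has $\E e^{X/4}=2^{Nd/2}$. So with probability at least $1-e^{-\ell}$ we have $\sum_t\|z^t\|^2\le\widehat\sigma^2(2Nd+4\ell)$. Since $\|\widehat g\|\le\lambda$, it follows that
\begin{equation}\label{square}
\sum_{t=1}^N\|\widetilde g^t\|^2\le8N\Gamma^2 .
\end{equation}

Let $\eta^t=\phi(x^t)-\widetilde g^t$ and $v^2=\lambda^2+\widehat\sigma^2$, so that $v^2\ell\le\Gamma^2$. Given $S$ and the past, Hoeffding's lemma and the Gaussian moment generating function give $\E\exp\ip{\eta^t}{a}\le\exp(v^2\|a\|^2/2)$ for every vector $a$. Apply Markov's inequality to the resulting exponential supermartingale. For deterministic $c_t$ and $\theta>0$, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{mart}
\sum_tc_t\ip{\eta^t}{y_t}\le\frac{\theta v^2}{2}\sum_tc_t^2r_t^2+\frac\ell\theta .
\end{equation}
The three events fail with total probability at most $15e^{-\ell}=\beta$. Finally, the projection is nonexpansive, so
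\begin{equation}\label{step}
\ip{\widetilde g^t}{y_t}\le\frac{r_t^2-r_{t+1}^2}{2\gamma_t}+\frac{\gamma_t}2\|\widetilde g^t\|^2 .
\end{equation}

Now take $\gamma_t=R/(\Gamma\sqrt N)$. Summing \eqref{step} and using \eqref{square} gives $\sum_t\ip{\widetilde g^t}{y_t}\le\frac92R\Gamma\sqrt N$. With $c_t=1$ and $\theta=\ell/(R\Gamma\sqrt N)$, inequality \eqref{mart} gives $\sum_t\ip{\eta^t}{y_t}\le\frac32R\Gamma\sqrt N$. Therefore $\frac1N\sum_t\ip{\phi(x^t)}{y_t}\le6R\Gamma/\sqrt N$. By convexity and \eqref{master},
\[
f(\bar x^N)-f(x^*)\le\frac1N\sum_t\ip{\bar g(x^t)}{y_t}\le\frac{36R\Gamma}{\sqrt N}+R\|\omega\|_w ,
\]
and \eqref{sizes} completes the proof. \qed

\subsection{Proof of Theorem~\ref{strong}}\label{pf-strong}

We use \eqref{sizes}--\eqref{step} with the weights $w_t=2t/(N(N+1))$. Put $\mu'=\mu/48$, so that $\gamma_t=2/(\mu'(t+1))$. Let $a_t=\ip{\bar g(x^t)}{y_t}$. By convexity and \eqref{growth}, $a_t\ge f(x^t)-f(x^*)\ge\mu r_t^2/2$. Since $\omega_tr_t\le\mu r_t^2/8+2\omega_t^2/\mu$, inequality \eqref{master} gives
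\begin{equation}\label{lower}
\ip{\phi(x^t)}{y_t}\ge\frac{a_t}{12}+\mu'r_t^2-\frac{\omega_t^2}{3\mu}.
\end{equation}

Multiply \eqref{step} by $t$ and sum. With \eqref{square} this yields
\[
\sum_tt\ip{\widetilde g^t}{y_t}\le\frac{\mu'}2\sum_tt\,r_t^2-\frac{\mu'N(N+1)}4r_{N+1}^2+\frac{8N\Gamma^2}{\mu'} .
\]
With $c_t=t$ and $\theta=\mu'/(Nv^2)$, inequality \eqref{mart} yields
\[
\sum_tt\ip{\eta^t}{y_t}\le\frac{\mu'}2\sum_tt\,r_t^2+\frac{N\Gamma^2}{\mu'} .
\]
Add these two bounds and compare with \eqref{lower}. The terms $\mu'\sum_tt\,r_t^2$ cancel. Dividing by $N(N+1)/2$ leaves
\[
\frac1{12}\sum_tw_ta_t+\frac{\mu'}2r_{N+1}^2\le\frac{18\Gamma^2}{\mu'N}+\frac{\|\omega\|_w^2}{3\mu}.
\]
Since $f(\bar x^N)-f(x^*)\le\sum_tw_ta_t$, the theorem follows from \eqref{sizes}. \qed

\end{document}
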